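# Adapting to the Whole Modulus of Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Online Gradient Descent describes the curvature of each loss by one number, and it loses only a constant factor by not knowing these numbers in advance. We ask whether this survives when each loss has its own modulus of convexity, so that curvature may depend on distance as well as on time. We characterize the minimax regret of every sequence of moduli, up to universal constants in the regret and in the moduli. If the moduli grow at least like a power larger than one, a single algorithm attains the minimax regret within a constant factor. In general no algorithm does: adaptation can cost a factor $T^{1/4-o(1)}$, even on an interval. A constant factor is restored if the informed player is given $\kappa$ times less curvature, and the $\kappa$ required is of order exactly $\log\log T$. The characterization and the algorithm extend to every norm.

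## 1 Introduction

In online convex optimization, a player picks points $x_1,\dots,x_T$ in a convex set $K$, and an adversary answers each $x_t$ with a convex loss $f_t$. Performance is measured by the regret

$$\mathcal R_T=\sum_{t=1}^T f_t(x_t)-\min_{u\in K}\sum_{t=1}^T f_t(u).$$

Gradient descent has regret $O(\sqrt T)$ in general [2], and $O(\log T)$ under strong convexity [3]. Bartlett, Hazan and Rakhlin [1] let the curvature change over time. After round $t$, their player learns the largest $H_t$ for which $f_t$ exceeds its tangent at $x_t$ by $\frac{H_t}{2}\|u-x_t\|^2$ throughout $K$. Its regret is within a constant factor of the bound that an oracle knowing the whole sequence could tune.

A single parabola can describe a loss poorly. A quartic is flat near its minimum and steep far away. The Huber and logistic losses are curved near the origin and almost linear far away. Suppose that the player learns the gap above the tangent *at every distance*. What regret is then possible, and is foresight still worth only a constant?

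Let $K$ be the Euclidean unit ball of $\mathbb R^d$; other norms appear in Section 5. A *modulus* is a convex function $\phi:[0,\infty)\to[0,\infty)$ with $\phi(r)\le r/6$. Note that $\phi(r)/r$ is nondecreasing. After seeing $x_t$, the adversary reveals $f_t$, a vector $g_t$ of norm at most one, and a modulus $\phi_t$ such that

$$f_t(u)\ge f_t(x_t)+\langle g_t,u-x_t\rangle+\phi_t(\|u-x_t\|)\qquad\text{for all }u\in K.\tag{1}$$

Some cap on the slope of $\phi_t$ is needed, or the player could earn negative regret just by jumping around. A 1-Lipschitz loss has gap at most $2r$, so our cap costs at most a constant factor in $\phi_t$.

Let $V_T(\boldsymbol\phi)$ be the minimax regret when $\boldsymbol\phi=(\phi_1,\dots,\phi_T)$ is announced before the game. For $\kappa\ge1$, let $P_T(\kappa)$ be the infimum of all $\rho$ for which a player without this announcement can guarantee

$$\mathcal R_T\le\rho\,V_T(\boldsymbol\phi/\kappa)\qquad\text{on every play.}$$

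Thus $P_T(1)$ is the price of adaptation, and $\kappa$ is a handicap on the oracle. Throughout, $c$ and $C$ are positive universal constants, which we have not optimized.

**Theorem 1.1.** *In every dimension, for all $T\ge3$ and $\kappa\ge1$,*
$$P_T(\kappa)\le C\,T^{\,Ce^{-c\kappa}}.$$
*For $K=[-1,1]$, as $T\to\infty$ and uniformly in $1\le\kappa\le\frac14\ln\ln T$,*
$$P_T(\kappa)\ge T^{(1/4-o(1))\,e^{1-\kappa}}.$$
*In particular, a handicap of order $\log\log T$ is necessary and sufficient for a bounded ratio.*

The upper bound rests on a formula for $V_T$. Divide time into epochs $[2^k,2^{k+1})$, where $0\le k\le N=\lfloor\log_2T\rfloor$. Put $n_k=2^k$, $w_k=\sqrt{n_k}$ and $\Phi_k=\sum_{t<2^k}\phi_t$. Call the elements of $\mathcal D=\{1,\frac12,\frac14,\dots\}$ *scales*, and define

$$b_k(\boldsymbol\phi)=\max_{r\in\mathcal D}\ r\,w_k\exp\left(-\frac{(\Phi_k(r)/r-w_k)_+^2}{n_k}\right),\qquad B_T(\boldsymbol\phi)=\sum_{k=0}^Nb_k(\boldsymbol\phi).$$

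We use the same definition for positive multiples of $\boldsymbol\phi$. Informally, $rw_k$ is the regret caused by moving the comparator a distance $r$. The exponential is the chance that random gradients overcome the accumulated slope $\Phi_k(r)/r$.

**Theorem 1.2.** *With $\kappa_0=768$, every sequence of moduli satisfies*
$$c\,B_T(\kappa_0\boldsymbol\phi)\le V_T(\boldsymbol\phi)\le128\,B_T(\boldsymbol\phi/\kappa_0).$$

Our algorithm restarts a comparator-adaptive learner $\mathcal A$ in each epoch, from a median of the past iterates taken over all scales at once. The learner and the function $r_k$ are defined in Section 2.

---
**Algorithm 1** Adaptive Recentering

1. Input: $\kappa\ge1$ and $\rho\ge e$.
2. **for** $k=0,1,2,\dots$ **do**
3. &emsp;Choose a center $\bar x_k\in K$ that minimizes $r_k(\cdot)$.
4. &emsp;Set the budget $\epsilon_k=\rho\,b_k(\boldsymbol\phi/\kappa)+2^{-k}$, which depends only on past moduli.
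5. &emsp;Follow $\mathcal A(n_k,\bar x_k,4\epsilon_k)$ during epoch $k$.
6. **end for**
---

Say that $\boldsymbol\phi$ has *growth $p$* if each $\phi_t(r)/r^p$ is nondecreasing on $(0,1]$. Growth 2 allows flat rounds, parabolas and higher powers, mixed in any way. The gauge of uniform convexity of a convex function always has this monotonicity [21, Section 3.5].

**Theorem 1.3.** *Let $\boldsymbol\phi$ have growth $p\in(1,2]$, and let $r_k^*$ be the largest scale with $\Phi_k(r)\le rw_k$. Then*
$$V_T(\boldsymbol\phi)\asymp_p\sum_{k=0}^Nr_k^*w_k,$$
*and Algorithm 1 with $\rho=e$ and $\kappa=832/\sqrt{p-1}$ has $\mathcal R_T\le C_pV_T(\boldsymbol\phi)$ for every $T$. The constants depend only on $p$.*

Abernethy et al. [4] computed minimax values for known sequences of linear or quadratic losses. The approach of [1] has been carried to proximal regularization [5], bandit feedback [6] and nonconvex losses [7]. Universal methods [8, 9] dispense with observing the curvature parameter. The curvature conditions on individual losses in these works are quadratic. A fixed power modulus was studied by Sridharan and Tewari [10] in Banach spaces, and by Juditsky and Nesterov [11] in stochastic optimization. We know of no earlier characterization or oracle inequality for arbitrary sequences of moduli.

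The Gaussian factor in $b_k$ reflects the known trade-off between regret at a starting point and regret far from it [12, 13]. Recentering a comparator-adaptive learner to exploit strong convexity is an idea of Cutkosky and Orabona [14].

Unlike [1], we use one gradient bound for all rounds. We do not address computation, and we do not determine the sharp constants in the exponent of Theorem 1.1.

## 2 Preliminary results

Let $\xi_1,\xi_2,\dots$ be independent uniform signs, with partial sums $S_n$. We write $\|\cdot\|_*$ for the dual norm, and say that $\nu$ *norms* $x$ if $\|\nu\|_*\le1$ and $\langle\nu,x\rangle=\|x\|$. The Euclidean structure enters only through three properties of $w(n)=\sqrt n$, where $w_k=w(n_k)$.

- **(W1)** The function $w$ is nondecreasing, $w(1)\le2$, $w(n)\ge\sqrt n$, $w(2n)\le2w(n)$, and $w(mn)\ge\sqrt{m/2}\,w(n)$.
- **(W2)** Some player has regret at most $2w(n)$ on $K$ against any $n$ linear losses of dual norm at most one.
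- **(W3)** There are vectors $z_t=z_t(\xi_1,\dots,\xi_{t-1})$ with $\|z_t\|_*\le1$ and $\mathbb E\|\sum_{t\le n}\xi_tz_t\|_*\ge w(n)/2$.

Gradient descent gives (W2), and Khintchine's inequality $\mathbb E|S_n|\ge\sqrt{n/2}$ gives (W3). Summing geometric series in (W1),

$$\sum_{k\le m}w_k\le5w_m,\qquad\sum_{k\le m}\sqrt{w_k}\le8\sqrt{w_m}.\tag{2}$$

The first lemma is Cover's strategy [15], in a penalized form as in [16].

**Lemma 2.1.** *Let $\psi$ be continuous on a compact interval $I$, and let $h(\theta)=\max_{y\in I}(\theta y-\psi(y))$. A player choosing $y_t\in I$ can guarantee, for all $s_1,\dots,s_n\in[-1,1]$ and $y\in I$,*
$$\sum_{t=1}^ns_t(y_t-y)\le\psi(y)+\mathbb Eh(S_n).$$

*Proof.* Put $h_t(\theta)=\mathbb Eh(\theta+S_{n-t})$ and $\theta_t=-\sum_{i\le t}s_i$. Play
$$y_t=\tfrac12\big(h_t(\theta_{t-1}+1)-h_t(\theta_{t-1}-1)\big),$$
which lies in $I$ because all slopes of $h$ do. Convexity gives $h_t(\theta_t)\le h_{t-1}(\theta_{t-1})-s_ty_t$. Sum over $t$ and use $h(\theta_n)\ge\theta_ny-\psi(y)$. $\square$

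The reductions of [14] turn this into the learner $\mathcal A$. Write $\ln_+=\max(\ln,0)$.

**Lemma 2.2.** *For $\bar x\in K$ and $\epsilon>0$, there is a player $\mathcal A(n,\bar x,\epsilon)$ such that, over any $n$ or fewer rounds, every $u\in K$ satisfies*
$$\sum_t\langle g_t,x_t-u\rangle\le4\epsilon+4y\,w(n)+4y\sqrt{n\ln_+(y\sqrt n/\epsilon)},\qquad y=\|u-\bar x\|.$$

*Proof.* Pad with zero gradients to have $n$ rounds. Take $v_t\in K$ from (W2), and take $y_t\in[0,2]$ from Lemma 2.1 with $\psi(y)=2y\sqrt{n\ln_+(y\sqrt n/\epsilon)}$. Form $\tilde x_t=\bar x+y_tv_t$ and play $x_t=\tilde x_t/\max(1,\|\tilde x_t\|)$. Let $\nu_t$ norm $\tilde x_t$ if $\tilde x_t\notin K$, and let $\nu_t=0$ otherwise. Send $\tilde g_t=(g_t+\nu_t)/2$ to the first learner and $s_t=\langle\tilde g_t,v_t\rangle$ to the second.

We have $\langle g_t,x_t-\tilde x_t\rangle\le(\|\tilde x_t\|-1)_+\le\langle\nu_t,\tilde x_t-u\rangle$. Writing $u=\bar x+yv$ with $v\in K$, it follows that
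$$\langle g_t,x_t-u\rangle\le2\langle\tilde g_t,\tilde x_t-u\rangle=2s_t(y_t-y)+2y\langle\tilde g_t,v_t-v\rangle.$$

It remains to show $\mathbb Eh(S_n)\le2\epsilon$. If $\theta y>\psi(y)$, then $y<\epsilon e^{\theta^2/4n}/\sqrt n$. So $h(S_n)\le\epsilon Z_+e^{Z^2/4}$, where $Z=S_n/\sqrt n$. Now use the symmetry of $Z$, the inequality $|Z|\le2e^{Z^2/8}$, and the sub-Gaussian bound $\mathbb Ee^{3Z^2/8}\le2$. $\square$

Different rounds may supply curvature at different distances, so we weight the past iterates separately at each scale. Call $u\in K$ *$(k,r)$-central* if

$$\sum_{t<2^k:\ \|x_t-u\|>r}\phi_t(r)<\tfrac12\Phi_k(r).$$

Let $r_k(u)$ be the largest scale $r\ge4^{-k}$ at which $u$ is not $(k,r)$-central. If there is none, set $r_k(u)=4^{-k}/2$. This function takes finitely many values, so it has a minimizer $\bar x_k$. The rule combines the majority ball of Nemirovski and Yudin [17] with a Lepski-type selection of scale [18].

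**Lemma 2.3.** *Let $u\in K$.*

*(a) For every $k$, $\|u-\bar x_k\|\le4r_k(u)$.*

*(b) Let $\mathcal D'\subseteq\mathcal D$. Suppose that for each $r\in\mathcal D'$ there is an epoch $m(r)\le N$ such that $u$ is not $(m(r),r)$-central. Then*
$$\sum_{r\in\mathcal D'}\Phi_{m(r)}(r)\le4\sum_{t=1}^T\phi_t(\|x_t-u\|).$$

*Proof.* Part (a) is trivial if $r_k(u)=1$. Otherwise both $u$ and $\bar x_k$ are central at scale $r=2r_k(u)$. Two strict weighted majorities intersect, so some $x_t$ is within $r$ of both points.

In (b), the left side is at most $2\sum_t\sum_{r\in\mathcal D,\,r<\|x_t-u\|}\phi_t(r)$. For $r<y$ we have $\phi_t(r)\le(r/y)\phi_t(y)$, and the scales below $y$ sum to at most $2y$. $\square$

## 3 Adaptive recentering

By Lemma 2.3(b), every scale may spend the accumulated curvature once. The next theorem says when that is enough. For a fixed $\kappa$ and budgets $\epsilon_k$, write

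$$\beta_k=b_k(\boldsymbol\phi/\kappa),\qquad\ell_k(r)=\ln_+(r\sqrt{n_k}/\epsilon_k).$$

**Theorem 3.1.** *Run Algorithm 1 with any budgets $\epsilon_k\ge\beta_k+2^{-k}$. Suppose that*
$$\sum_{k\le m}\sqrt{n_k\ell_k(r)}\le\Big(\frac\kappa{64}-5\Big)A\tag{3}$$
*whenever $m\le N$, $r\in\mathcal D$ and $A:=\Phi_m(r)/(\kappa r)>w_m$. Then $\mathcal R_T\le32\sum_{k\le N}\epsilon_k$.*

*Proof.* Fix $u\in K$ and write $r_k=r_k(u)$. By Lemmas 2.2 and 2.3(a), epoch $k$ contributes at most
$$16\Big(\epsilon_k+r_kw_k+r_k\sqrt{n_k\ell_k(r_k)}\Big)$$
to $\sum_t\langle g_t,x_t-u\rangle$. If $r_kw_k\le\epsilon_k$, then $\ell_k(r_k)=0$ and the contribution is at most $32\epsilon_k$. Call the remaining epochs *expensive*. Since $w_k\le2^{k+1}$, an expensive epoch has $r_k>4^{-k}/2$, so $u$ is not $(k,r_k)$-central.

For each scale $r$ that occurs in an expensive epoch, let $m=m(r)$ be the last such epoch. Then $rw_m>\beta_m$, which by the definition of $\beta_m$ forces $A>w_m$. By (2) and (3),
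$$16r\sum_{k\le m}\Big(w_k+\sqrt{n_k\ell_k(r)}\Big)\le\frac{\kappa rA}{4}=\frac{\Phi_m(r)}4.$$
Summing over these scales and applying Lemma 2.3(b) gives
$$\sum_t\langle g_t,x_t-u\rangle\le32\sum_k\epsilon_k+\sum_t\phi_t(\|x_t-u\|).$$
Condition (1) cancels the last sum. $\square$

We verify (3) in three situations. In the first, the player raises its budget ahead of difficult epochs. This is its only use of foresight.

**Lemma 3.1.**

*(a) With $\kappa=768$ and $\epsilon_k=2^{-k}+\sum_{j=k}^N2^{k-j}\beta_j$, the regret is at most $128B_T(\boldsymbol\phi/\kappa)$.*

*(b) If $e\le\rho\le T$ and $\kappa\ge64\big(11+\log_2\frac{\ln T}{\ln\rho}\big)$, then Algorithm 1 has regret at most $56\rho B_T(\boldsymbol\phi/\kappa)$.*

*(c) The bound in (b) also holds if $\boldsymbol\phi$ has growth $p\in(1,2]$, $\rho=e$ and $\kappa=832/\sqrt{p-1}$.*

*Proof.* Since $B_T\ge b_0\ge1$, each bound follows from Theorem 3.1 once (3) is checked. Fix $m,r,A$ as in (3). For $k\le m$ we have $\Phi_k\le\Phi_m$, and hence
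$$\beta_k\ge r\sqrt{n_k}\,e^{-A^2/n_k}.\tag{4}$$

(a) Let $i=m-k$. From $\epsilon_k\ge2^{-i}\beta_m$, (4) and $A^2>n_m$, we get $\ell_k(r)\le(i+1)A^2/n_m$. The sum in (3) is therefore at most $A\sum_{i\ge0}2^{-i/2}\sqrt{i+1}\le7A$.

(b) Let $L=\ln T$. The two terms of $\epsilon_k$ give
$$\ell_k(r)\le(A^2/n_k-\ln\rho)_+\qquad\text{and}\qquad\ell_k(r)\le2L.$$
By the second bound, the epochs with $n_k\le A^2/L$ contribute at most $5A$ in total. By the first, the epochs with $n_k\ge A^2/\ln\rho$ contribute nothing, and any other epoch contributes at most $A$. At most $1+\log_2(L/\ln\rho)$ epochs lie between the two thresholds.

(c) For $k\le m$, let $r'$ be the largest scale not exceeding $r(w_k/A)^{1/(p-1)}$. Growth $p$ gives $\Phi_k(r')/(\kappa r')\le w_k$, so $\beta_k\ge r'w_k$. Hence
$$\ell_k(r)\le\ln\frac r{r'}\le\frac{\ln(2A/w_k)}{p-1}\le\frac A{(p-1)w_k}.$$
As $n_k\le w_k^2$, (2) bounds the sum in (3) by $8A/\sqrt{p-1}$. $\square$

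## 4 Lower bounds

All adversaries in this section play the convex losses
$$f_t(u)=\langle g_t,u-x_t\rangle+\phi_t(\|u-x_t\|).$$
Such an adversary can *freeze* the regret against any chosen $u$: if from some round on each $g_t$ norms $x_t-u$, that regret never decreases again. Doing so from the first round, with $\|u-x_1\|\ge1$, shows that
$$V_T(\boldsymbol\phi)\ge5/6.\tag{5}$$

**Theorem 4.1.** *For every sequence of moduli, $V_T(\boldsymbol\phi)\ge cB_T(\kappa_0\boldsymbol\phi)$.*

*Proof.* We build a random comparator that moves at most once at each scale. Write $b_k=b_k(\kappa_0\boldsymbol\phi)$. In this proof, let $r_k$ be a scale attaining $b_k$, and put
$$A_k=\kappa_0\Phi_k(r_k)/r_k,\qquad q_k=e^{-3}b_k/(r_kw_k)\le e^{-3}.$$
Discard $k=0$ and every $k$ with $A_k>\max(2w_k,2^{k-1})$. The latter have $b_k\le2^{k+1}\exp(-2^{k-4})$. So the discarded terms sum to $O(1)$, and (5) accounts for them.

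*One experiment for each index.* Give each remaining $k$ the block of rounds $[2^{k-1},2^k)$, of length $M=2^{k-1}$. On it we construct a sum $X_k=\sum_t\xi_tz_t$, with predictable $z_t$ of dual norm at most one, and an event $E_k$ such that
$$\Pr(E_k)=q_k,\qquad\mathbb E\big[\|X_k\|_*\mathbf 1_{E_k}\big]\ge q_k\max(w_k,A_k)/16.\tag{6}$$
Different blocks use independent randomness.

If $A_k\le2w_k$, take $X_k$ from (W3) and let $E_k$ be independent of it.

Otherwise $2w_k<A_k\le M$. Let all $z_t$ equal one unit vector. Let $j$ be the least power of two with $j\ge\max(1,A_k^2/(48M))$. Then $j\le M$, and we split the block into $j$ equal groups. By the Paley–Zygmund inequality and symmetry, the signs of a group sum to at least $\frac12\sqrt{M/j}$ with probability at least $3/32>e^{-3}$. So $\|X_k\|_*\ge\frac12\sqrt{jM}\ge A_k/16$ with probability at least
$$e^{-3j}\ge e^{-3-A_k^2/(8M)}\ge q_k.$$
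Thinning this event with an independent coin gives $E_k$.

*Selecting indices.* For each scale $r$, go through the indices with $r_k=r$ in decreasing order. Keep them until their $q_k$ sum to at least $1/4$, or until none is left. The kept probabilities sum to at most $1/2$. If the sum reaches $1/4$ at $k_0$, the kept terms $q_kw_k$ total at least $w_{k_0}/4$, while by (2) the others total at most $5w_{k_0}/4$. Thus the kept indices carry at least one sixth of $\sum_kq_kr_kw_k$.

A kept index $k$ *fires* if $E_k$ occurs and no earlier kept index of the same scale had its event occur. The second condition is independent of block $k$ and has probability $\pi_k\ge1/2$. Choose a unit vector $v_k$ with $\langle X_k,v_k\rangle=\|X_k\|_*$, draw fresh uniform signs $\sigma_k$, and set
$$U_k=-\frac{r_k}6\sigma_kv_k\mathbf 1\{k\text{ fires}\},\qquad u=\sum_kU_k,\qquad u_t=\sum_{k:\,2^k\le t}U_k.$$
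The point $u_t$ is determined before round $t$. The indices that fire have distinct scales, so $u\in K$, and $3\|u-u_t\|$ is at most the largest $r_k$ among those that fire with $2^k>t$. Consequently,
$$\sum_t\phi_t(3\|u-u_t\|)\le\sum_k\Phi_k(r_k)\mathbf 1\{k\text{ fires}\}.\tag{7}$$

*The gradients.* In round $t$, let $y=\|x_t-u_t\|$ and let $\nu_t$ norm $x_t-u_t$. Put $\mu_t=2\phi_t(3y/2)/y\le1/2$, with $\mu_t=0$ if $y=0$. Play
$$g_t=\tfrac12\sigma_k\xi_tz_t+\mu_t\nu_t$$
in the block of a kept index $k$, and $g_t=\mu_t\nu_t$ in all other rounds. With $y'=\|u-u_t\|$,
$$\langle\mu_t\nu_t,x_t-u\rangle-\phi_t(\|x_t-u\|)\ge\mu_t(y-y')-\phi_t(y+y')\ge-2\phi_t(3y').\tag{8}$$
Indeed, the middle expression is nonnegative if $y'\le y/2$. Otherwise both $\mu_ty'$ and $\phi_t(y+y')$ are at most $\phi_t(3y')$.

The terms $\langle\sigma_k\xi_tz_t,x_t\rangle$ have mean zero. So do the terms $\langle\sigma_jX_j,U_k\rangle$ for $j\ne k$, by averaging over $\sigma_j$. By (6)–(8), the expected regret against $u$ is at least
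$$\sum_{k\text{ kept}}\pi_kq_kr_k\left(\frac{\max(w_k,A_k)}{192}-\frac{2A_k}{768}\right)\ge\frac1{768}\sum_{k\text{ kept}}q_kr_kw_k.$$
Since $q_kr_kw_k=e^{-3}b_k$, the theorem follows. $\square$

We turn to the cost of adaptation. The hard sequences are curved except for one flat stretch of unknown length. The oracle spends the initial curvature once, on a stretch of the right length. The adaptive player has to spread it over all possible lengths.

**Theorem 4.2.** *For $K=[-1,1]$, uniformly in $1\le\kappa\le\frac14\ln\ln T$, we have $P_T(\kappa)\ge T^{(1/4-o(1))e^{1-\kappa}}$.*

*Proof.* Let $T$ be large, and put
$$L=\ln T,\qquad\delta=L^{-1/4},\qquad\zeta=L^{-1/16},\qquad M=\lfloor T/L^2\rfloor,\qquad a=\sqrt{ML/\delta}.$$
Let $s_*=(J+1)\delta$ be the least multiple of $\delta$ that is at least $2e^{\kappa-1+\zeta}$. Then $2\le s_*\le L^{1/4}$ and $J\le\sqrt L$. Let $t_0=\lceil6\kappa a/(1-\delta)\rceil$, so that $t_0+JM\le T$. For $1\le j\le J$, let $\boldsymbol\phi^j$ have $\phi_t=0$ for $t_0<t\le t_0+jM$, and $\phi_t(r)=r/6$ otherwise. Finally, define
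$$\Lambda(s)=\begin{cases}s/8,&0\le s\le2,\\ \frac12-\frac1{2s},&s\ge2.\end{cases}$$
For $s>0$ we have $\Lambda(s)\ge\max(0,\frac12-\frac1{2s})$ and $\sqrt{2\Lambda'(s)}=\min(\frac12,\frac1s)$.

*The oracle.* We claim that
$$V_T(\boldsymbol\phi^j/\kappa)\le L^2T^{\Lambda(j\delta)}.\tag{9}$$
Let $H=\delta/(6\kappa)$. On $[0,2]$, a fraction $\delta$ of the modulus $r/(6\kappa)$ dominates $Hr^2/2$. On each of the two curved stretches, run gradient descent afresh with step $1/(Hi)$ in its $i$th round. By [3], on each stretch,
$$\sum_t\Big(g_t(x_t-u)-\tfrac H2(x_t-u)^2\Big)\le\frac{1+L}{2H}.$$
The unused curvature of the first stretch is
$$\frac{1-\delta}{6\kappa}\sum_{t\le t_0}|x_t-u|\ge a|u-\bar x|,$$
where $\bar x$ is the mean of its iterates. On the flat stretch, use Lemma 2.1 with $I=[-1,1]$ and $\psi(u)=a|u-\bar x|$. Here $h(\theta)\le\theta\bar x+2(|\theta|-a)_+$, so Hoeffding's inequality gives
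$$\mathbb Eh(S_{jM})\le6\sqrt T\,e^{-a^2/(2jM)}=6\,T^{\frac12-\frac1{2j\delta}}.$$
Adding $(1+L)/H=o(L^2)$ proves (9).

*The adaptive player.* Suppose a player guarantees ratio $\rho$, and put $Z_j=\rho L^2T^{\Lambda(j\delta)}$. In the first $t_0$ rounds, play $g_t=\frac16\operatorname{sgn}(x_t)$, with $\operatorname{sgn}(0)=1$. Each such round adds zero to the regret against $0$, and at least $-1/3$ to the sum of the regrets against $1$ and $-1$. By symmetry, assume that the regret against $1$ is then at least $-t_0/6$.

Continue with flat blocks of $M$ rounds, playing $g_t=-\xi_t$ for signs $\xi_t$ to be chosen. Let $Y_j=\sum\xi_tx_t$ and $\Sigma_j=\sum\xi_t$, both over the first $j$ blocks. After any block, the adversary may end the flat stretch and freeze the regret against $0$ or $1$. By (9), every choice of signs therefore satisfies
$$Y_j+Z_j\ge0,\qquad Y_j+Z_j\ge\Sigma_j-t_0/6\qquad(1\le j\le J).\tag{10}$$

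Define $\gamma_j>0$ by $e^{\gamma_j^2/2}=Z_{j+1}/Z_j$. Then $L^{1/4}\le\gamma_j^2\le L$ for $1\le j\le J$. The moderate deviation theorem for the binomial [19, Section VII.6] states that $\Pr(S_M\ge x\sqrt M)$ is asymptotic to the standard normal tail at $x$ when $x\to\infty$ and $x=o(M^{1/6})$. Hence, for large $T$,
$$\Pr\big(S_M\ge(\gamma_j-2)\sqrt M\big)\ge2e^{-\gamma_j^2/2}=2Z_j/Z_{j+1}.\tag{11}$$

We choose the blocks in turn so that block $j$ has sign sum at least $(\gamma_j-2)\sqrt M$ and $Y_j+Z_j\le Z_{j+1}$. Suppose the earlier blocks are fixed with $Y_{j-1}\le Z_j$, as holds for $Y_0=0$. Under uniform signs in block $j$, the variable $Y_j+Z_j$ is nonnegative by (10) and has mean at most $2Z_j$. Its conditional mean on the event in (11) is thus at most $Z_{j+1}$, so a suitable outcome exists.

By the Cauchy–Schwarz inequality on each interval $[j\delta,(j+1)\delta]$,
$$\sum_{j=1}^J\gamma_j\sqrt M\ge a\int_\delta^{s_*}\sqrt{2\Lambda'(s)}\,ds=a\Big(1-\frac\delta2+\ln\frac{s_*}2\Big)\ge a\Big(\kappa+\zeta-\frac\delta2\Big).$$
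Also $2J\sqrt M\le2aL^{-1/8}$ and $t_0/6\le\kappa a+2\delta\kappa a+1$. The second inequality in (10) now yields
$$Z_{J+1}\ge a\big(\zeta-\delta/2-2L^{-1/8}-2\delta\kappa\big)-1\ge a\zeta/2\ge\sqrt T/L.$$
That is, $\rho\ge T^{1/(2s_*)}/L^3$. Since $s_*=(2+o(1))e^{\kappa-1}$ and $L/s_*\ge L^{3/4}$, this is the claimed bound. $\square$

The kink of $r/6$ at the origin is inessential. Replacing this modulus by the Huber function $\frac16\int_0^r\min(Ts,1)\,ds$ makes the losses differentiable and changes each regret by at most $1/12$.

*Proof (of Theorem 1.2).* Combine Theorem 4.1 and Lemma 3.1(a). $\square$

*Proof (of Theorem 1.1).* The lower bound is Theorem 4.2. For the upper bound, put $\kappa'=\kappa/\kappa_0$. If $\kappa'\ge704$, run Algorithm 1 with parameters $\kappa'$ and $\rho$, where
$$\ln\rho=\max\big(1,\ 2^{11-\kappa'/64}\ln T\big).$$
Lemma 3.1(b) and Theorem 4.1 give $\mathcal R_T\le56\rho B_T(\boldsymbol\phi/\kappa')\le C\rho V_T(\boldsymbol\phi/\kappa)$. If $\kappa'<704$, the trivial bound $\mathcal R_T\le2T$ and (5) suffice. $\square$

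*Proof (of Theorem 1.3).* Fix $k$, and let $R(x)$ be the largest scale with $\Phi_k(r)\le xrw_k$. Thus $R(1)=r_k^*$. For $0<x\le x'$, growth $p$ gives
$$R(x)\le R(x')\le2(x'/x)^{1/(p-1)}R(x).$$
Since $w_k^2\ge n_k$, every $\lambda>0$ satisfies
$$w_kR(1/\lambda)\le b_k(\lambda\boldsymbol\phi)\le w_k\sup_{x\ge1}R(x/\lambda)e^{-(x-1)^2}.$$
So $b_k(\lambda\boldsymbol\phi)\asymp r_k^*w_k$, with constants depending only on $p$ and $\lambda$. Now apply Theorem 1.2 and Lemma 3.1(c). $\square$

The first consequence contains the rates between $\log T$ and $\sqrt T$ from [1] as the case $p=2$.

**Corollary 4.1.** *Fix $p\ge2$ and $0\le\alpha\le\frac12$, and let $\phi_t(r)=t^{-\alpha}r^p/(6p)$ on $[0,1]$. Then $V_T\asymp T^{(p-2+2\alpha)/(2p-2)}$, except that $V_T\asymp\log T$ when $p=2$ and $\alpha=0$. Algorithm 1 attains these rates without knowing $p$ or $\alpha$.*

*Proof.* The sequence has growth 2, and $r_k^*\asymp n_k^{(\alpha-1/2)/(p-1)}$. Apply Theorem 1.3. $\square$

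The parabola in [1] must fit under the loss on all of $K$. Theorem 1.2 tells us how far it has to reach for logarithmic regret: to distance of order $\sqrt{(\log t)/t}$.

**Corollary 4.2.** *Let $\phi_t(r)=\frac16\int_0^r\min(s,\delta_t)\,ds$, where $\delta_t=\min\big(1,\gamma\sqrt{\ln(et)/t}\big)$. If $\gamma$ exceeds a universal constant, then $V_T=O(\log T)$. For every $\gamma>0$, $V_T\ge c\sqrt T\,(eT)^{-C\gamma^2}$.*

*Proof.* Write $n=n_k$. Since $\delta_t$ is nonincreasing, $\Phi_k(r)/(\kappa_0r)\ge cn\min(r,\delta_n)$ for $k\ge1$. A scale $r\le\delta_n$ therefore gives a value at most $\sup_xxe^{-(cx-1)_+^2}=O(1)$ in $b_k(\boldsymbol\phi/\kappa_0)$. A larger scale gives at most
$$\sqrt n\exp\Big(-\big(c\gamma\sqrt{\ln(en)}-1\big)_+^2\Big),$$
which is at most one if $c\gamma\ge2$. This proves the first claim. For the second, take $k=N$ and $r=1$, and use $\Phi_N(1)\le\frac\gamma3\sqrt{n_N\ln(eT)}$. $\square$

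## 5 Generalization to other norms

In [1], other norms are handled by measuring curvature with a Bregman divergence that dominates the squared norm. We can keep condition (1) as it stands, with the norm itself. Let $K$ be the unit ball of any norm on $\mathbb R^d$, let $\|g_t\|_*\le1$, and define
$$w(n)=\sqrt2\,\max_z\ \mathbb E\Big\|\sum_{t=1}^n\xi_tz_t(\xi_1,\dots,\xi_{t-1})\Big\|_*,$$
where the $z_t$ range over the dual unit ball. Up to the factor $\sqrt2$, this is the sequential Rademacher complexity.

**Theorem 5.1.** *With $w_k=w(2^k)$, Theorems 1.2 and 1.3 and the upper bound of Theorem 1.1 hold in every norm. The constants do not depend on the norm or the dimension.*

*Proof.* We check (W1)–(W3). Property (W3) holds by definition. Property (W2) follows from the theorem that minimax regret is at most twice the sequential Rademacher complexity [20]. For linear losses, a randomized player can be replaced by its mean.

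Padding with zero vectors shows that $w$ is nondecreasing, and $w(1)=\sqrt2$. The triangle inequality gives $w(2n)\le2w(n)$, and Khintchine's inequality gives $w(n)\ge\sqrt n$.

Finally, split $mn$ signs into $n$ consecutive groups of size $m$. Let $\xi_i'$ be the sign of the $i$th group sum, with ties broken by the first sign of the group. Use $z_i(\xi_1',\dots,\xi_{i-1}')$ throughout group $i$, where $z$ attains $w(n)$. The $\xi_i'$ are independent, uniform, and independent of the absolute group sums. Jensen's inequality then gives $w(mn)\ge\mathbb E|S_m|\,w(n)\ge\sqrt{m/2}\,w(n)$. $\square$

**Corollary 5.1.** *In any norm, let $\phi_t(r)=H_tr^2/2$ on $[0,2]$, with $0\le H_t\le1/12$. Then, with universal constants,*
$$V_T\asymp\sum_{k=0}^N\min\left\{w(2^k),\ \frac{w(2^k)^2}{\sum_{t<2^k}H_t}\right\},$$
*and Algorithm 1 attains this regret without advance knowledge of the $H_t$.*

*Proof.* The sequence has growth 2, and $r_k^*\asymp\min\{1,\ w_k/\sum_{t<2^k}H_t\}$. $\square$
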